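\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\hyp}{\mathfrak{h}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Det}{\mathrm{Det}_{M}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}

\begin{document}
\title{On the positivity of analytic Pfaffian projection kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\begin{quotation}
We study which real-analytic quaternion projection kernels of finite rank define random point fields. If the field depends on at least four real coordinates of each point, then it can always be described by a kernel with real quaternion eigenfunctions. Thus Kargin's sufficient condition is also necessary, up to the choice of the kernel, and the number of points in every measurable set is a sum of independent Bernoulli variables. For eigenfunctions given by real $2$-by-$2$ matrices, three coordinates suffice, and the field is then determinantal with a Hermitian kernel. Neither threshold can be lowered. On a surface, real matrix eigenfunctions must solve an elliptic or parabolic first-order system on a dense open set, provided that there are at least three points and their density vanishes only at collisions. We construct non-Hermitian fields of both types with any number $N\geq 2$ of points.
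\end{quotation}

\bigskip

\section{Introduction}

Pfaffian random point fields go back to Dyson's work \cite{dyson} on orthogonal and symplectic random matrices. Like determinantal fields, they are specified by a kernel, and the first problem of the theory is to decide which kernels give non-negative probabilities. For Hermitian determinantal kernels this is settled by the theorem of Macchi and Soshnikov \cite{macchi,soshnikov}. Kargin \cite{kargin} proved a quaternion version of its sufficiency part and asked for conditions that are both necessary and sufficient. We show that, for analytic projection kernels, the answer is governed by the dimension of the space in which the points lie.

We identify complexified quaternions with complex $2$-by-$2$ matrices. The conjugate $q^{\ast}$ is then the adjugate of $q$, and the algebra $\HH$ of \emph{real quaternions} consists of the non-negative multiples of matrices in $SU(2)$. Matrices with real entries are called \emph{split quaternions}. A point field is \emph{Pfaffian} if its correlation functions are
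\[
R_{m}(x_{1},\ldots,x_{m})=\Det\bigl(K(x_{i},x_{j})\bigr)_{1\leq i,j\leq m},
\]
where $K(y,x)=K(x,y)^{\ast}$ and $\Det$ is the Moore--Dyson determinant. See \cite{kargin,br} for the equivalent definition by Pfaffians.

Throughout, $\Lambda$ is a connected real-analytic manifold, and $\mu$ is a measure with a positive measurable density in local coordinates.

\begin{definition}
An \emph{analytic projection kernel} of rank $N$ is a kernel
\[
K(x,y)=\sum_{k=1}^{N}u_{k}(x)u_{k}^{\ast}(y),\qquad \int_{\Lambda}u_{k}^{\ast}u_{l}\,d\mu=\delta_{kl},
\]
where the $u_{k}$ are real-analytic square-integrable functions with values in the complexified quaternions. It is \emph{split} if the $u_{k}$ are split quaternion functions. A field with $N$ points is \emph{Hermitian} if it has a kernel of the same form with measurable real quaternion functions $u_{k}$.
\end{definition}

Let $A(x)$ be the $2N$-by-$2$ complex matrix with blocks $u_{1}^{\ast}(x),\ldots,u_{N}^{\ast}(x)$. The kernel $K$ defines a point field if and only if
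\begin{equation}
D(x_{1},\ldots,x_{N}):=\det\,[A(x_{1}),\ldots,A(x_{N})]\geq 0 \label{density}
\end{equation}
everywhere. The field then has exactly $N$ points, with joint density $D/N!$. Conversely, every non-zero density (\ref{density}) with square-integrable $A$ comes, after normalization, from a projection kernel (see the Appendix).

\textbf{Example 1.} If the $u_{k}$ are real quaternion functions, then $D\geq 0$ automatically \cite[Theorem 1.3]{kargin}. Complex-valued $u_{k}$, with $\C$ viewed inside $\HH$, give $D=|\det u_{k}(x_{i})|^{2}$. These are the determinantal fields with Hermitian projection kernels.

\textbf{Example 2.} On the line, the rows $(x^{j},jx^{j-1})$, $0\leq j<2N$, give $D=\prod_{i<l}(x_{i}-x_{l})^{4}$, the density of the symplectic ensembles \cite{dyson,tw}. On the upper half-plane, the rows $(\operatorname{Re}z^{j},\operatorname{Im}z^{j})$ and a suitable $\mu$ give the symplectic Ginibre ensemble \cite{ginibre}. Both kernels are split.

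\textbf{Example 3.} (Hyperbolic triangles) Let $\Lambda$ be the three-dimensional hyperbolic space, let $N=3$, and let
\[
D(x_{1},x_{2},x_{3})=\det\bigl(\cosh\operatorname{dist}(x_{i},x_{j})\bigr)_{1\leq i,j\leq 3}.
\]
We will see in Section \ref{section_large} that this density has the form (\ref{density}).

In Example 2 positivity comes from a special identity and not from the algebra of real quaternions. Can the same happen in higher dimensions? One could always pull an example back along a map from $\Lambda$ to the line, so we count only the coordinates on which the field really depends.

\begin{definition}
A tangent vector $v$ at $x$ is \emph{idle} if $\partial_{v}D(x,\cdot)$ is a scalar multiple of $D(x,\cdot)$, as a function of the other $N-1$ points. The \emph{dimension} $d$ of the kernel is the codimension of the space of idle vectors at a generic point.
\end{definition}

For a valid kernel, $d$ is the generic rank of the map that sends $x$ to the conditional law of the other points given a point at $x$. If $R_{2}(x,y)>0$ whenever $x\neq y$, then this map is injective and $d=\dim\Lambda$.

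Our main result is the following converse to Kargin's theorem.

\begin{theorem}\label{theorem_main}
Let $K$ be an analytic projection kernel of dimension $d\geq 4$. Then $K$ defines a point field if and only if its functions $R_{m}$ agree almost everywhere with those of a projection kernel with real quaternion eigenfunctions. In other words, every field defined by such a kernel is Hermitian.
\end{theorem}

For split kernels the threshold is lower and the conclusion is stronger.

\begin{theorem}\label{theorem_split}
If a split analytic projection kernel of dimension $d\geq 3$ defines a point field, then this field is determinantal with a Hermitian projection kernel.
\end{theorem}

The central limit theorem of \cite{kargin} assumes that the eigenvalues of the kernel lie in $[0,1]$. For restrictions of the fields above, this can always be arranged.

\begin{corollary}\label{corollary_clt}
For a point field defined by a kernel as in Theorem \ref{theorem_main} or \ref{theorem_split}, the number of points in any measurable set is distributed as a sum of independent Bernoulli variables. Along any sequence of such fields and sets for which the variance tends to infinity, the standardized number of points converges in distribution to a standard Gaussian variable.
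\end{corollary}

On surfaces there is a second source of positivity, which turns out to be a differential equation.

\begin{theorem}\label{theorem_surface}
Let $K$ be a split analytic projection kernel of rank $N\geq 3$ on a surface, and suppose that $D>0$ whenever the points are distinct. Then, near every point of a dense open set, there are coordinates $(s,t)$ and analytic real $2$-by-$2$ matrices $B$ and $C$ such that
\begin{equation}
\partial_{s}A=(\partial_{t}A)\,B+A\,C. \label{system}
\end{equation}
Either $B$ has non-real eigenvalues (the elliptic case), or it is similar to a Jordan block of size two (the parabolic case).
\end{theorem}

Both cases occur. The next theorem also shows that the thresholds $4$ and $3$ cannot be lowered.

\begin{theorem}\label{theorem_examples}
The following densities define Pfaffian fields that are not Hermitian, for any $\mu$ that makes $A$ square-integrable.
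\begin{enumerate}
\item[(a)] The density in Example 3. Here $d=3$.
\item[(b)] Let $N\geq2$. Let $q$ be a bounded measurable function on $\C$ with compact support, which is real-analytic and not identically zero on a domain $\Lambda$. The continuous solutions of $\bar{\partial}u=q\bar{u}$ on $\C$ with $u=O(|z|^{N-1})$ at infinity form a real vector space of dimension $2N$. Take the rows of $A$ to be $(\operatorname{Re}u,\operatorname{Im}u)$, where $u$ runs over a suitably oriented basis.
\item[(c)] Let $N\geq2$ and $\Lambda=\R^{2}$. Take the rows of $A$ to be $(H_{j},\partial_{s}H_{j})$, $0\leq j<2N$, where $H_{j}(s,t)=e^{t\partial_{s}^{2}}s^{j}$ are the heat polynomials.
\end{enumerate}
In (b) and (c) the kernel is split, $d=2$, and $D>0$ whenever the points are distinct.
\end{theorem}

For $q=0$, the construction in (b) gives the Ginibre density $\prod|z_{i}-z_{l}|^{2}$. The density in (c) extends $\prod(s_{i}-s_{l})^{4}$ from the line to space-time. For $N=2$ it equals $(s_{1}-s_{2})^{4}+12(t_{1}-t_{2})^{2}$.

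The existence results that we know of start from a symmetry of the kernel. This is so for real quaternion kernels \cite{kargin,kl}, for the Pfaffian kernels of Matsumoto and Koshida \cite{matsumoto,koshida}, and for $J$-Hermitian determinantal kernels \cite{lytvynov}. On a finite set, with no symmetry assumed, validity is a question about principal minors \cite{poinas}, and testing their positivity is co-NP-complete \cite{coxson}. The closest converse statement is due to Al Ahmadieh and Vinzant \cite{av}, who showed that a real stable multiaffine determinantal polynomial has a Hermitian representation. Stability is much stronger than non-negativity of the probabilities, which is all that we assume here. In exchange we need analyticity and a projection kernel. We do not classify fields on curves, and we do not know whether non-Hermitian fields with $d=3$ exist when $N\geq4$.

The proofs start by conditioning on all points but two. Section \ref{section_two} describes the resulting two-point densities, which have rank at most six. Section \ref{section_small} treats rank at most four. Section \ref{section_large} treats ranks five and six and proves Theorems \ref{theorem_main} and \ref{theorem_split}. Surfaces are the subject of Section \ref{section_surface}, and the examples are verified in Section \ref{section_examples}. The Appendix relates kernels to densities.

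\section{Two-point densities}\label{section_two}

Until Section \ref{section_examples} the measure plays almost no role. An \emph{ensemble of order} $N$ is an analytic map $A$ from $\Lambda$ to $\mathrm{Hom}(\C^{2},V)$, where $V$ is a complex space of dimension $2N$ with a volume form, such that $D\geq0$ and $D\not\equiv0$. It is \emph{split} if $A$ and the volume form are real in some basis. It is \emph{Hermitian} if $D$ agrees almost everywhere with a positive multiple of a determinant (\ref{density}) made of measurable real quaternion blocks. By the Appendix, this is the same as saying that the field is Hermitian.

A property holds \emph{generically} if it holds outside the zero set of a non-zero analytic function. We use the following facts without comment. The rank of an analytic family of linear maps is generically constant, and its kernel and image are given by quotients of analytic functions. An analytic identity that holds on a non-empty open set holds everywhere. In particular, the values of an analytic map on any such set have the same span as all its values.

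For a linear map $v$ defined on $\C^{2}$, let $\omega(v)=ve_{1}\wedge ve_{2}$. We write $E_{x}=\im A(x)$ and $\omega_{x}=\omega(A(x))$. A \emph{plane} is a two-dimensional subspace, and two subspaces \emph{meet} if their intersection is not zero. Since $D\not\equiv 0$, the space $V$ is the direct sum of $N$ generic planes $E_{x}$.

To \emph{condition} on generic points $x_{1},\ldots,x_{k}$ means to reduce $A$ modulo $E_{x_{1}}+\cdots+E_{x_{k}}$. This gives an ensemble of order $N-k$ with density $D(x_{1},\ldots,x_{k},\cdot)$. We keep the letters $D$, $E_{y}$ and $\omega_{y}$ for the conditioned ensemble.

For a tangent vector $v$ at a generic point $x$, let $\hat{v}:\C^{2}\to V/E_{x}$ be the map $\partial_{v}A(x)$ taken modulo $E_{x}$. If $\hat{v}=0$, then $v$ is idle. In local coordinates,
\begin{equation}
\varepsilon^{-2}\,\omega_{x+\varepsilon v}\to\omega(\hat{v})\quad\text{in }\textstyle\bigwedge^{2}(V/E_{x})\text{ as }\varepsilon\to0. \label{blowup}
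\end{equation}

We will use an elementary fact. If two linear maps have linearly dependent values at every vector, then either they are proportional or both take values in the same line. Applied to $v\mapsto ve_{1}$ and $v\mapsto ve_{2}$, it shows that a complex linear space of maps of rank at most one on $\C^{2}$ has a common kernel or a common image line. The same holds for a real linear space, since the identity $\omega(v)=0$ extends to its complex span.

\begin{lemma}\label{lemma_kernel}
Let $N\geq2$ and let $x$ be generic. If the maps $\hat{v}$ have a common non-zero kernel, then their images lie in one line.
\end{lemma}

\textbf{Proof:} Near $x$ we can choose a basis $a,b$ of $E$ such that $da=\alpha a+\beta b$ for some complex $1$-forms $\alpha,\beta$. Differentiating, we get $\beta\wedge db\equiv0$ modulo $E$. If the images do not lie in one line, this forces $\beta=0$. Then all planes near $E_{x}$ contain the same line $\C a$, so $D\equiv0$, which is excluded. $\square$

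Now consider an ensemble of order two in a space $W$. The pairing $\langle\xi,\eta\rangle=\xi\wedge\eta/\mathrm{vol}$ is a non-degenerate symmetric form on the six-dimensional space $\bigwedge^{2}W$, and $D(y,z)=\langle\omega_{y},\omega_{z}\rangle$. Its null lines correspond to planes in $W$, and two null lines are orthogonal exactly when the planes meet. Let $\cR$ and $\cS$ be the real and complex spans of the $\omega_{y}$. The form is real on $\cR$. We denote its signature there by $(n_{+},n_{-})$ and call $\rho=n_{+}+n_{-}$ the \emph{pair rank}.

Suppose that $\det[v_{1},v_{2}]=c>0$, and write $v=v_{1}B+v_{2}C$ with $2$-by-$2$ matrices $B,C$. Then $\omega(v)$ has linear coordinates $(\det B,\det C,CB^{\ast})$, and
\begin{equation}
\langle\omega(v),\omega(v')\rangle=c\,\bigl(\det B\det C'+\det C\det B'-2(CB^{\ast},C'B'^{\ast})\bigr), \label{chart}
\end{equation}
where $(X,Y)=\frac12\tr XY^{\ast}$ is the polarization of the determinant. (For $B=B'=1$ both sides equal $c\det(C-C')$, and the general case follows.) If $\omega(v_{1}),\omega(v_{2})\in\cR$, then in these coordinates $\cR=\R\oplus\R\oplus\cM$ for a real space of matrices $\cM$. We have $n_{+}=1$ if and only if $\det\geq0$ on $\cM$.

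\begin{lemma}\label{lemma_pair}
For an ensemble of order two the following statements hold.
\begin{enumerate}
\item[(a)] We have $\rho\leq4$ if and only if some plane meets all the planes $E_{y}$.
\item[(b)] If $\rho\geq5$, then the form is non-degenerate on $\cR$, and $\cR\cap i\cR=0$. At a generic point, every idle vector has $\hat{v}=0$. The map $y\mapsto E_{y}$ has rank at most $n_{-}-1$.
\item[(c)] If the ensemble is split, then $n_{+},n_{-}\leq3$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} The space $\cS^{\perp}$ contains a null line unless $\cS$ is the whole space or a non-degenerate hyperplane. These are exactly the cases $\rho\geq5$, which proves (a).

In (b) the space $\cS$ is non-degenerate. A vector of $\cR\cap i\cR$ has pairings with $\cR$ that are both real and imaginary, so it is zero. If $v$ is idle, then $\partial_{v}\omega_{y}$ is a multiple of $\omega_{y}$, which means that $\hat{v}=0$. Next, write $\omega_{y}=(\omega_{y}^{+},\omega_{y}^{-})\in\R^{n_{+}}\times\R^{n_{-}}$ in a basis that diagonalizes the form. As $\omega_{y}$ is null, we can rescale it so that both parts are unit vectors. Then
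\begin{equation}
2\langle\omega_{y},\omega_{z}\rangle=|\omega_{y}^{-}-\omega_{z}^{-}|^{2}-|\omega_{y}^{+}-\omega_{z}^{+}|^{2}\geq0. \label{lipschitz}
\end{equation}
Thus the image is a Lipschitz graph over a subset of the sphere $S^{n_{-}-1}$, which bounds the rank. (This is the usual argument for achronal sets in Lorentz geometry; compare \cite{mess}.)

Statement (c) holds because $\bigwedge^{2}\R^{4}$ has signature $(3,3)$. $\square$

\begin{lemma}\label{lemma_hermitian}
For a Hermitian ensemble of order $N\geq2$, every matrix $\bigl(D(y_{i},y_{j},x_{3},\ldots,x_{N})\bigr)_{i,j}$ has at most one positive eigenvalue.
\end{lemma}

\textbf{Proof:} The quotient of $\HH^{N}$ by $N-2$ independent vectors is $\HH^{2}$. For real quaternions $B,C$, the right side of (\ref{chart}) is a form of signature $(1,5)$. This proves the claim for almost all choices of points, and hence for all by continuity. $\square$

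For an ensemble of order $N\geq 2$, the symbols $\rho$ and $n_{\pm}$ will refer to the ensemble conditioned on $N-2$ generic points. The number $\rho$ does not depend on these points. A priori, the signature might.

\section{Pair rank at most four}\label{section_small}

\begin{proposition}\label{prop_small}
If $\rho\leq4$ and $d\geq3$, then $D=|\det[f(x_{1}),\ldots,f(x_{N})]|^{2}$ almost everywhere, for a measurable map $f:\Lambda\to\C^{N}$.
\end{proposition}

\textbf{Proof:} Condition on $N-2$ generic points, and let $U\subset W$ be a plane that meets all $E_{y}$. Locally we can multiply $A$ by an analytic $SL_{2}$ matrix so that its first column $\phi(y)$ lies in $U$. Let $\psi(y)\in W/U$ be the class of the second column. With suitable area forms on $U$ and $W/U$,
\begin{equation}
D(y,z)=[\phi(y),\phi(z)]\,[\psi(y),\psi(z)]. \label{product}
\end{equation}
Neither $\phi$ nor $\psi$ has constant direction. Hence, at a generic point, the quadratic form
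\[
Q(v)=\lim_{\varepsilon\to0}\varepsilon^{-2}D(y,y+\varepsilon v)=[\phi,\partial_{v}\phi]\,[\psi,\partial_{v}\psi]
\]
is non-negative and not zero. By unique factorization:
\begin{itemize}
\item[$(\ast)$] if the product of two non-zero complex linear forms on a real space is non-negative, then each is a multiple of the complex conjugate of the other.
\end{itemize}
It follows that the generic rank $r$ of $Q$ is $1$ or $2$. It equals the real rank of the map from $y$ to the direction of $\phi(y)$, and the kernel of $Q$ consists of vectors that are idle for the conditioned ensemble. Since $d>r$, we have $N\geq3$.

\emph{Step 1. There is an invertible antilinear map $L$ such that $\psi(y)$ is parallel to $L\phi(y)$. If $r=1$, there is also an invertible linear map with this property.}

Consider the form $Q$ at $x$ for the ensemble conditioned on $y_{1},\ldots,y_{N-2}$. Suppose that its kernel does not depend on $y_{1}$. By symmetry it then depends on none of the $y_{i}$. For $v$ in this kernel, $\partial_{v}\log D(x,z,y_{1},\ldots,y_{N-2})$ does not depend on $z$, so by symmetry it depends only on $x$. Hence $v$ is idle and $d\leq r$, a contradiction. So the kernel does depend on $y_{1}$.

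Condition on $y_{2},\ldots,y_{N-2}$, which leaves an ensemble of order three. Let $W,U,\phi,\psi$ refer to its further conditioning on $x$. By (\ref{blowup}), the forms just considered are $Q_{y}(v)=\langle\omega(\hat{v}),\omega_{y}\rangle$. They have rank $r$ for generic $y$, and they are not all proportional. Again by (\ref{blowup}), every map $\hat{v}$ becomes singular modulo $U$. So the maps $\hat{v}\bmod U$ have a common image line or a common kernel.

Suppose that their images lie in a line $\C\psi_{0}$. Then $Q_{y}(v)=[F(v),\phi(y)]\,[\psi_{0},\psi(y)]$ for a quadratic map $F$ with values in $U$. The forms $[F,\phi]$, $\phi\in U$, make up a two-dimensional complex space spanned by two of the $Q_{y}$. If $r=1$, then infinitely many directions in this space have rank one. This is impossible, since $l_{1}^{2}+tl_{2}^{2}$ has rank two for independent $l_{1},l_{2}$ and $t\neq0$. If $r=2$, then an open set of directions contain real forms. This is also impossible, since such directions form a circle.

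Hence the maps $\hat{v}\bmod U$ have a common kernel, say $\C e_{1}$, and their images span $W/U$. Put $\phi_{v}=\hat{v}e_{1}\in U$ and $\psi_{v}=\hat{v}e_{2}\bmod U$. Then
\[
Q_{y}(v)=[\phi_{v},\phi(y)]\,[\psi_{v},\psi(y)].
\]
By $(\ast)$, the second factor is a multiple of the conjugate of the first. Since the $\psi_{v}$ span $W/U$, the second factor determines $\psi(y)$ linearly. This gives the antilinear map $L$, which is invertible because the direction of $\psi$ is not constant. If $r=1$, the two factors are also proportional to each other, and we get a linear map in the same way.

\emph{Step 2. Some subspace $U^{+}\subset V$ of dimension $N$ meets all $E_{y}$.}

By Step 1 and (\ref{product}), $\rho=r+2$. If $\dim\cS\geq4$, then $\cS^{\perp}$ has at most two null lines, so there are at most two choices of $U$. If $\dim\cS=3$, then $\cS$ is non-degenerate. In this case the $E_{y}$ belong to one ruling of a smooth quadric, and the possible $U$ form the other ruling. We then select the $U$ that contains a prescribed line of a fixed generic plane $E_{y_{0}}$. In both cases, near a generic tuple of conditioning points, we obtain a plane $U$ that varies analytically and is locally unique. Let $\ell_{y}$ be the line of $E_{y}$ that is mapped into $U$.

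We show that $\ell_{y}$ does not depend on the conditioning point $x$. As in Step 1, condition first on the other points, so that $\dim V=6$. Let $\widetilde{U}\subset V$ be the preimage of $U$. Choose maps $\lambda_{x}:V\to\C^{2}$ with kernel $\widetilde{U}$, analytic in $x$, and use them to identify $W/U$ with $\C^{2}$. We have $\lambda_{x}A(x)=0$ and $\det\lambda_{x}A(y)=0$ identically. Let $a(y)$ span $\ell_{y}$. Differentiation in $x$ gives
\[
(\partial_{v}\lambda)A(x)e_{1}=0,\qquad(\partial_{v}\lambda)A(x)e_{2}=-\psi_{v},\qquad[(\partial_{v}\lambda)a(y),\psi(y)]=0.
\]
Choose a splitting $\widetilde{U}=E_{x}\oplus U$ and write $a=\alpha_{1}A(x)e_{1}+\alpha_{2}A(x)e_{2}+\phi$. Take $v_{1},v_{2}$ such that the linear forms $l_{i}(\psi)=[\psi_{v_{i}},\psi]$ are independent. The last equation becomes
\[
\alpha_{2}\,l_{i}(\psi)=b_{i}(\phi,\psi),\qquad i=1,2,
\]
with bilinear forms $b_{i}$ that do not depend on $y$. Hence $l_{2}b_{1}=l_{1}b_{2}$ at all pairs $(\phi(y),\psi(y))$.

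If $r=2$, then up to scaling these pairs fill an open part of the graph of an antilinear isomorphism, so $l_{2}b_{1}=l_{1}b_{2}$ holds identically. If $r=1$, we substitute the linear map of Step 1 for $\psi$ and obtain an identity of binary cubics in $\phi$. In either case $l_{1}$ divides $b_{1}$, so $\alpha_{2}$ is a fixed linear function of $\phi$. Thus all $\ell_{y}$ lie in a three-dimensional subspace, which meets $E_{x}$ in a line. For $x'$ close to $x$, the image of this subspace modulo $E_{x'}$ is a plane that meets all $E_{y}$. By local uniqueness it is the plane chosen for $x'$. So $\ell_{y}$ does not depend on $x$.

The same argument applies to each conditioning point. Return to the original space $V$, and let $U^{+}$ be the span of the lines $\ell_{y}$. It meets all $E_{y}$, and together with $N-2$ generic planes it spans a subspace of codimension two. The images of the $E_{y}$ in $V/U^{+}$ are lines that span this quotient. Since $N-2$ generic ones do not span it, they are independent. Hence $\dim V/U^{+}=N$.

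\emph{Step 3.} Modulo $\bigwedge^{2}U^{+}$, the vector $\omega_{y}$ is an element $M_{y}=f(y)\otimes g(y)$ of $U^{+}\otimes(V/U^{+})$, and $D$ is a constant multiple of $\det[f(y_{i})]\det[g(y_{i})]$. Fix generic $x_{0},\ldots,x_{N}$. Choose coordinates in which $f(x_{i})$ and $g(x_{i})$ are parallel to the $i$-th basis vector for $i\geq1$, and to $(1,\ldots,1)$ for $i=0$.

Condition on all $x_{k}$ with $k\neq0,i,j$. Then $f_{i}/f_{j}$ and $g_{i}/g_{j}$ are affine coordinates of $\phi$ and $\psi$, and both take the values $\infty,0,1$ at $x_{i},x_{j},x_{0}$. By Step 1 they are complex conjugates. So $M_{y}=c(y)f(y)\otimes\overline{f(y)}$ for generic $y$. Since $D\geq0$, the argument of $c(y)$ is constant. Absorbing $|c(y)|^{1/2}$ and a constant into $f$ completes the proof. $\square$

\section{Pair rank five or six}\label{section_large}

In this section $\rho\geq5$. Let $e$ be the generic rank of the map $y\mapsto E_{y}$ for the ensemble conditioned on $N-2$ generic points. If $e<d$, then conditioning has collapsed some directions. We show that the conditioned ensemble can then be recovered from a single tangent space. This is in the spirit of the theory of degenerate secant varieties \cite{zak}.

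\begin{proposition}\label{prop_signature}
Suppose that $\rho\geq5$ and $e<d$, so that $N\geq3$. Condition on $N-2$ generic points, and let $x$ be one of them. Let $T$ be the real space of the maps $\hat{v}:\C^{2}\to W$ that come from tangent vectors at $x$. Then $\cR$ is spanned by the vectors $\omega(v)$, $v\in T$, and $n_{+}=1$.
\end{proposition}

\textbf{Proof:} For a set $Y$ of generic points, let $Z(Y)$ be the space of tangent vectors $v$ at $x$ such that $\im\hat{v}\subset\sum_{y\in Y}E_{y}$ in $V/E_{x}$. If $|Y|=N-2$, then $Z(Y)$ has codimension $e$. Suppose that it does not shrink when a point is removed from $Y$. Take $N-1$ generic points. Then all their subsets of size $N-2$ have the same space $Z$. The corresponding sums of planes have zero intersection, so $\hat{v}=0$ on $Z$ and $d\leq e$. This is a contradiction. Hence, in the setting of the proposition,
\begin{equation}
\text{for generic }y\text{ there is a non-zero }v\in T\text{ with }\im v\subset E_{y}. \label{excess}
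\end{equation}

By (\ref{blowup}), the vectors $\omega(v)$ lie in $\cR$, and their pairings with each other and with all $\omega_{y}$ are non-negative. Let $\xi\in T$ have rank one, and choose a basis with $\xi e_{1}=0$. For $v\in T$ we have $\omega(v+t\xi)=\omega(v)+t\,ve_{1}\wedge\xi e_{2}$. Non-negativity for all real $t$ shows that $ve_{1}\wedge\xi e_{2}$ is orthogonal to $\cR$. It also lies in $\cR$, so it is zero. Thus
\[
v(\ker\xi)\subset\im\xi\qquad\text{for all }v\in T.
\]
If two rank-one elements of $T$ had different images, they would therefore have the same kernel, and every $v\in T$ would vanish on it. This contradicts Lemma \ref{lemma_kernel}, applied to the ensemble conditioned on the points other than $x$. So all rank-one elements have the same image, and a generic $E_{y}$ does not contain this line. Hence the map $v$ in (\ref{excess}) has rank two, and $\omega_{y}$ is a multiple of $\omega(v)$. The multiple is real because $\cR\cap i\cR=0$. This proves the first claim.

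By the first claim there are $v_{1},v_{2}\in T$ with $\det[v_{1},v_{2}]>0$. Use the coordinates (\ref{chart}). If $v=v_{1}B+v_{2}C\in T$, then $(C+t)(B^{\ast}+s)\in\cM$ for all real $s,t$. Hence $1,B^{\ast},C,CB^{\ast}\in\cM$. The traces of $B$ and $C$ are real, because the form $(\cdot,\cdot)$ is real on $\cM$. Subtracting real multiples of $v_{1}$ and $v_{2}$, we may restrict attention to the subspace $T_{0}\subset T$ on which $B$ and $C$ are traceless. Then $\cM$ is spanned by $1$ and the matrices $B,C,CB$ for $v\in T_{0}$. Pairing $v$ with $tv_{1}-sv_{2}$ gives
\[
\det(sB+tC)\geq0\qquad\text{for all real }s,t.
\]

Suppose first that $B$ and $C$ are independent over $\R$ for some $v\in T_{0}$. They are then independent over $\C$ as well. All products of two elements of their real span lie in $\cM$. The determinant cannot vanish identically on a plane of traceless matrices, so this span has an orthogonal basis $I,J$ with $\det I=1$ and $\det J\in\{0,1\}$. We have $I^{2}=-1$ and $IJ=-JI$. If $\det J=0$, then $I$ preserves the line $\im J$, so $IJ=\pm iJ$. This contradicts $\cM\cap i\cM=0$. Hence $\det J=1$, and $1,I,J,IJ$ is an orthonormal basis of $\cM$. So $n_{+}=1$.

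Otherwise $B$ and $C$ are dependent for every $v\in T_{0}$. Then the linear maps $v\mapsto B$ and $v\mapsto C$ are proportional or take values in one line, and all products $CB$ are real scalars. Hence $\cM$ is the orthogonal sum of $\R$ and the image of one of these two maps. The determinant is non-negative on it, and again $n_{+}=1$. $\square$

\textbf{Proof of Theorem \ref{theorem_split}:} Suppose that $\rho\geq5$. By Lemma \ref{lemma_pair}, $n_{+}\geq2$ and $e\leq2<d$, which contradicts Proposition \ref{prop_signature}. So $\rho\leq4$, and Proposition \ref{prop_small} applies. It remains to orthonormalize the components of $f$, as in the Appendix. $\square$

\medskip

When $n_{+}=1$, each conditioned two-point ensemble has its own real quaternion structure. We now have to make these structures agree.

Let $\R^{1,3}$ be the space of Hermitian $2$-by-$2$ matrices with the Lorentz form $(\cdot,\cdot)$. The positive definite matrices of determinant one form the hyperbolic space $\hyp$. The group $GL_{2}(\C)$ acts on $\hyp$ by the orientation-preserving isometries $g\cdot P=gPg^{\dagger}/|\det g|$, where $\dagger$ is the conjugate transpose. The non-zero real quaternions are exactly the matrices with positive determinant that fix the point $1$.

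For $N+1$ generic points $x_{0},\ldots,x_{N}$ there is a relation $\sum_{i}A(x_{i})X_{i}=0$ with invertible $2$-by-$2$ matrices $X_{i}$, which are unique up to a common right factor. Put $\tau_{ji}=X_{j}X_{i}^{-1}$. Then
\[
\tau_{kj}\tau_{ji}=\tau_{ki},\qquad A(x_{i})=-\sum_{j\neq i}A(x_{j})\tau_{ji}.
\]
The determinant of $\tau_{ji}$ is a ratio of two values of $D$, so it is positive.

For $N=2$ and generic $y_{1},\ldots,y_{4}$, let $h_{3}$ and $h_{4}$ be the matrices $\tau_{21}$ for the triples $(y_{3},y_{1},y_{2})$ and $(y_{4},y_{1},y_{2})$. We call $k=h_{4}^{-1}h_{3}$ a \emph{loop} at $y_{1}$. Write $D_{ij}=D(y_{i},y_{j})$ and
\[
a=D_{13}D_{24},\qquad b=D_{14}D_{23},\qquad c=D_{12}D_{34}.
\]
By (\ref{chart}), $\det k=a/b$ and $\det(k-1)=c/b$. Therefore
\begin{equation}
1-\frac{(\tr k)^{2}}{4\det k}=c\cdot\frac{2ab+2bc+2ca-a^{2}-b^{2}-c^{2}}{4abc}. \label{loop}
\end{equation}

\begin{lemma}\label{lemma_points}
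Let $N=2$, $\rho\geq5$ and $n_{+}=1$. There are points $P_{y}\in\hyp$, defined for generic $y$, such that $\tau_{ji}\cdot P_{x_{i}}=P_{x_{j}}$ for generic triples. For generic $y_{1},y_{2}$, the point $P_{y_{1}}$ is the only common fixed point of the loops obtained when $(y_{3},y_{4})$ ranges over any non-empty open set.
\end{lemma}

\textbf{Proof:} Decompose $A(y_{0})=v_{1}+v_{2}$ along $E_{y_{1}}\oplus E_{y_{2}}$, and use the coordinates (\ref{chart}). The space $\cM$ contains $1$, has dimension at least three, and is positive definite. So it contains an orthonormal triple $1,I,J$, and it lies in the real span of $1,I,J,IJ$. This algebra is conjugate to $\HH$. After a change of basis in $\C^{2}$ we may assume that $\cM\subset\HH$.

Then $A(y)=(v_{1}+v_{2}h_{y})B_{y}$ with $h_{y}\in\HH$. Three vectors $(1,h_{y})$ of $\HH^{2}$ satisfy a relation with coefficients in $\HH$, so we can take $P_{y}=B_{y}^{-1}\cdot1$. In the basis $v_{1}$ of $E_{y_{1}}$, the loops are the quaternions $h_{y_{4}}^{-1}h_{y_{3}}$. They span at least three dimensions. Hence two of them are non-trivial rotations about different axes, and these have only one common fixed point. $\square$

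The proof also shows that $P_{y}$ spans the space of Hermitian solutions of the linear equations $kPk^{\dagger}=(\det k)P$. So, up to scale, $P_{y}$ is given by quotients of analytic functions of $y$ and of any conditioning points. In particular, if it does not depend on a conditioning point on some open set, then it does not depend on that point at all.

The only obstacle to such independence is Example 3, which we now construct. For a basis $p_{0},\ldots,p_{3}$ of $\R^{1,3}$, let $m_{0},\ldots,m_{3}$ be the dual basis for the Lorentz form. The plane $\{\sum_{i}p_{i}\otimes m_{i}\zeta:\zeta\in\C^{2}\}$ in $\R^{1,3}\otimes\C^{2}$ does not depend on the basis. Let $V_{0}$ be the quotient by this plane, and let $A_{0}(p)\zeta$ be the class of $p\otimes\zeta$. The density $D_{0}(p_{1},p_{2},p_{3})$ is proportional to $\det[p_{0},\ldots,p_{3}]^{2}\det m_{0}$. By the formula for the inverse of a Gram matrix, the volume form can be chosen so that
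\[
D_{0}(p_{1},p_{2},p_{3})=\Gram(p_{1},p_{2},p_{3}):=\det\bigl((p_{i},p_{j})\bigr)_{1\leq i,j\leq3}.
\]
On $\hyp$ this is the density of Example 3. It is non-negative because three independent points of $\hyp$ span a space of signature $(1,2)$.

For this ensemble $X_{i}=m_{i}$. The reflection in $m^{\perp}$ is $P\mapsto-mP^{\ast}m/\det m$. It follows that $\tau_{ji}=m_{j}m_{i}^{-1}$ acts as $s_{j}s_{i}$, where $s_{i}$ is the reflection in the face opposite to $p_{i}$ of the tetrahedron $p_{0}p_{1}p_{2}p_{3}$.

\begin{lemma}\label{lemma_alternative}
Let $N=3$ and $\rho\geq5$, and suppose that $n_{+}=1$ for generic conditioning. Let $P_{y}^{x}$ be the points of Lemma \ref{lemma_points} for the ensemble conditioned on $x$. If $P_{y}^{x}$ depends on $x$, then on some non-empty open set $\Omega$ there are analytic maps $p:\Omega\to\hyp$ and $\gamma:\Omega\to(0,\infty)$ such that
\begin{equation}
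D(x,y,z)=\gamma(x)\gamma(y)\gamma(z)\Gram(p(x),p(y),p(z)),\qquad x,y,z\in\Omega. \label{triangle}
\end{equation}
\end{lemma}

\textbf{Proof:} Reducing the relation among four generic points modulo $E_{x_{k}}$, we get
\[
\tau_{ji}\cdot P_{x_{i}}^{x_{k}}=P_{x_{j}}^{x_{k}}\qquad\text{for both indices }k\notin\{i,j\}.
\]
So the distance between $P_{y}^{x}$ and $P_{y}^{z}$ does not depend on $y$. Fix a generic $y_{0}$ and put $p(x)=P_{y_{0}}^{x}$. This map is not constant on any open set. For generic $y$ there is an isometry $g_{y}$ of $\hyp$ with $g_{y}P_{y}^{x}=p(x)$ for generic $x$. If $p$ takes values in a hyperbolic plane, we choose $g_{y}$ to preserve orientation. Otherwise $g_{y}$ is unique, and it preserves orientation for $y$ close to $y_{0}$. Let $\Omega$ be a small connected open set of such $y$ on which $p$ is analytic.

For generic $x_{0},\ldots,x_{3}\in\Omega$ and $\{i,j,k,l\}=\{0,1,2,3\}$, the isometry $\sigma_{ji}=g_{x_{j}}\tau_{ji}g_{x_{i}}^{-1}$ is a rotation about the geodesic through $p(x_{k})$ and $p(x_{l})$. If $p(\Omega)$ were contained in a geodesic, all the loops at a point would have a geodesic of common fixed points, contrary to Lemma \ref{lemma_points}. So generically no three of the points $p(x_{i})$ are collinear. At the vertex $p(x_{l})$ we thus have three rotations about distinct axes, with $\sigma_{kj}\sigma_{ji}=\sigma_{ki}$.

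This is the situation of the classical theorem of Rodrigues and Hamilton. Let $\xi_{1},\xi_{2},\xi_{3}$ be the axes, and represent the two factors by quaternions $a_{1}+b_{1}\xi_{1}$ and $a_{2}+b_{2}\xi_{2}$. Then
\[
b_{1}a_{2}\,\xi_{1}+a_{1}b_{2}\,\xi_{2}+b_{1}b_{2}\,\xi_{1}\times\xi_{2}\in\R\xi_{3}.
\]
Either $b_{1}=b_{2}=0$, or the axes are not coplanar and they determine $a_{1}/b_{1}$ and $a_{2}/b_{2}$. The first case cannot hold on an open set of quadruples, since the loops would then be trivial. In the second case the tetrahedron is non-degenerate and the products $s_{j}s_{i}$ give a non-trivial solution, so $\sigma_{ji}=s_{j}s_{i}$.

Thus, after conditioning on $x\in\Omega$, the loops of $A$ and of $A_{0}\circ p$ are conjugate. They give the same left side in (\ref{loop}), which is generically non-zero. The fraction on the right side is symmetric in $a,b,c$. Permuting the four points, we find that the two ensembles have the same ratios $a:b:c$. Hence the quotient $F$ of the two densities satisfies
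\[
F(x,y_{1},y_{2})F(x,y_{3},y_{4})=F(x,y_{1},y_{3})F(x,y_{2},y_{4}).
\]
So the symmetric function $F$ has rank one in each pair of its variables, and $F=\gamma(x)\gamma(y)\gamma(z)$. We shrink $\Omega$ so that $\gamma$ is analytic and positive. $\square$

\textbf{Proof of Theorem \ref{theorem_main}:} Sufficiency is \cite[Theorem 1.3]{kargin}. For necessity, Proposition \ref{prop_small} allows us to assume that $\rho\geq5$. If $n_{+}\geq2$ on an open set of conditionings, then $e\leq n_{-}-1\leq3<d$, which contradicts Proposition \ref{prop_signature}. So $n_{+}=1$, and the points $P_{y}$ are defined for every generic conditioning on $N-2$ points.

Suppose that $P_{y}$ depends on one of the conditioning points. Condition on the other $N-3$ points. The resulting ensemble of order three has the form (\ref{triangle}). If $N=3$, this gives $d\leq3$. So $N\geq4$, and we denote one of these $N-3$ points by $x_{\ast}$.

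We first check that $p$ has rank three. For fixed $x$, the function $D(x,y,\cdot)$ in (\ref{triangle}) depends, up to a factor, only on the direction of the projection of $p(y)$ to $p(x)^{\perp}$. By Lemma \ref{lemma_pair}(b), $e\leq2$, so Proposition \ref{prop_signature} applies. Since the quadratic map $\omega$ on $T$ spans at least five dimensions, $\dim T\geq3$. If $\partial_{v}p=0$, then $v$ is idle and remains so after conditioning on any $y$. Lemma \ref{lemma_pair}(b) gives $\im\hat{v}\subset E_{y}$ for generic $y$, so $\hat{v}=0$. Hence the generic rank of $p$ is at least $\dim T$.

Let $G$ be the trilinear form on $\mathrm{Sym}^{2}\R^{1,3}$ with $G(a^{2},b^{2},c^{2})=\Gram(a,b,c)$. If $G(S,\cdot,\cdot)=0$, then $S$ has zero trace on every non-degenerate plane, so $S=0$. Put $S_{y}=\gamma(y)p(y)^{2}$ for $y\in\Omega$. These tensors span $\mathrm{Sym}^{2}\R^{1,3}$, and
\begin{equation}
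D(y,z,w)=G(S_{y},S_{z},S_{w}). \label{trilinear}
\end{equation}
Consequently $S_{y}$ is a fixed linear function of finitely many values $D(y,z_{i},w_{i})$. It therefore extends analytically to $\Lambda$ as a linear function of $\omega_{y}$. The extension satisfies (\ref{trilinear}) and has rank at most one, so $S_{y}=\pm F_{y}^{2}$ with $F_{y}\in\R^{1,3}$.

No $F_{y}$ is spacelike. Otherwise this would happen at a generic $y$. Conditioning on $y$ would give, up to a constant, a restriction of the form $\tr S\tr S'-\tr SS'$ on $\mathrm{Sym}^{2}(F_{y}^{\perp})$. The space $F_{y}^{\perp}$ has signature $(1,2)$, so this form has signature $(3,3)$. Then $\rho\geq5$ would imply $n_{+}\geq2$, which we have excluded.

Now let $y$ approach $x_{\ast}$. By (\ref{blowup}), the limit $S(v)=\lim\varepsilon^{-2}S_{x_{\ast}+\varepsilon v}$ exists and is quadratic in $v$. Each of its values is $\pm F^{2}$ with $F$ not spacelike. For generic $z$, we have $G(S(v),S(w),S_{z})=\langle\omega(\hat{v}),\omega(\hat{w})\rangle$ in the ensemble conditioned also on $z$. By Proposition \ref{prop_signature} with $x=x_{\ast}$, this is non-zero for some $v,w$. On the plane spanned by $v$ and $w$, Gauss's lemma gives $S=\kappa F^{2}$ with a polynomial $\kappa$ and a polynomial vector $F$, where $\deg\kappa+2\deg F=2$. The vectors $F(v)$ and $F(w)$ are independent, so $F$ is linear and its image is a plane. But every plane in $\R^{1,3}$ contains a spacelike vector. This is a contradiction.

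Hence $P_{y}$ does not depend on the conditioning points, and $\tau_{ji}\cdot P_{x_{i}}=P_{x_{j}}$ for all generic $(N+1)$-tuples. Fix generic $x_{1},\ldots,x_{N}$, take $x_{0}=y$, and let $g_{y}=P_{y}^{1/2}\in SL_{2}(\C)$. Then
\[
A(y)g_{y}=\sum_{j=1}^{N}A(x_{j})g_{x_{j}}w_{j}(y),\qquad w_{j}(y)=-g_{x_{j}}^{-1}\tau_{j0}\,g_{y}.
\]
Each $w_{j}(y)$ fixes $1\in\hyp$ and has positive determinant, so it is a real quaternion. Finally, $D(y_{1},\ldots,y_{N})=D(x_{1},\ldots,x_{N})\det[w_{j}(y_{i})]$, and the ensemble is Hermitian. $\square$

\textbf{Proof of Corollary \ref{corollary_clt}:} Describe the field by real quaternion functions $u_{k}$. For a measurable set $\Delta$, the self-dual real quaternion matrix $\bigl(\int_{\Delta}u_{k}^{\ast}u_{l}\,d\mu\bigr)$ lies between $0$ and $1$. Diagonalizing it by a quaternion unitary matrix, we see that the restricted kernel has real quaternion eigenfunctions and eigenvalues $\lambda_{k}\in[0,1]$. By \cite[Theorem 1.8]{kargin}, the number of points in $\Delta$ has characteristic function $\prod_{k}(1+(e^{it}-1)\lambda_{k})$. This is the first claim, and the second follows from Lindeberg's theorem. $\square$

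\section{Fields on surfaces}\label{section_surface}

In this section all vector spaces are real. The first lemma is Mairhuber's argument \cite{mairhuber} against Chebyshev systems in two variables.

\begin{lemma}\label{lemma_mairhuber}
Consider a split ensemble of order $n\geq2$ on a surface, and suppose that $D>0$ for all distinct points of some disc. Then no subspace of dimension at most $n$ meets all $E_{y}$.
\end{lemma}

\textbf{Proof:} Since $n$ generic planes are independent, such a subspace has dimension $n$ and meets a generic $E_{y}$ in a line. On a smaller disc we can then write $D=\det[f(y_{i})]\det[g(y_{i})]$ with continuous real $f$ and $g$. Exchange two of the points along a path without collisions. The first determinant changes sign, so it vanishes on the way. $\square$

\textbf{Proof of Theorem \ref{theorem_surface}:} Let $x$ be generic, and let $U\subset V/E_{x}$ be the span of the images of all $\hat{v}$. Put $m=\dim U\leq4$. We will show that $m=2$.

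Condition on $x$, and then on $N-3$ further generic points, one at a time. By Lemma \ref{lemma_mairhuber}, the image of $U$ keeps its dimension at each step, except possibly at the last step when $m=4$. There it can drop only to three. So it is enough to exclude $m=3$ and $m=4$ when $N=3$.

Suppose that $m=4$. Condition on $x$, and define $\omega_{y}^{-}\in S^{2}$ as in (\ref{lipschitz}), now using the whole space $\bigwedge^{2}\R^{4}$. Since $D>0$, the map $y\mapsto\omega_{y}^{-}$ is injective on $\Lambda\setminus\{x\}$. Small circles around $x$ are therefore mapped to simple closed curves. By (\ref{blowup}), these converge uniformly to the curve $v\mapsto\omega(\hat{v})^{-}$, $|v|=1$. The pairing $\langle\omega(\hat{v}),\omega(\hat{w})\rangle$ is a positive multiple of $(v\wedge w)^{2}$, so the limit is a simple closed curve traversed twice. Its winding numbers on its two sides differ by two. This is impossible for a uniform limit of simple closed curves.

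Suppose that $m=3$. The map $v\otimes\zeta\mapsto\hat{v}\zeta$ then has a one-dimensional kernel. If the kernel is spanned by a tensor $v\otimes e_{1}$, take $w$ independent of $v$. The function $\langle\omega(\hat{w}+t\hat{v}),\omega_{y}\rangle$ is affine in $t$ and non-negative, so it is constant. Thus the plane spanned by $\hat{w}e_{1}$ and $\hat{v}e_{2}$ meets all $E_{y}$, contrary to Lemma \ref{lemma_mairhuber}.

So the kernel is spanned by a tensor of rank two. In coordinates $(s,t)$ centered at $x$, we can then choose a basis $a,b$ of $E$ with $\partial_{t}a-\partial_{s}b\in E$. For every covector $\lambda$, the form $\theta_{\lambda}=\lambda(a)\,ds+\lambda(b)\,dt$ satisfies $|d\theta_{\lambda}|=O(|\theta_{\lambda}|)$. Its lowest homogeneous term at $x$ is therefore closed. Since $m=3$, the annihilator of $E_{x}$ has a basis for which these lowest terms are the differentials of $s^{2}$, $st$, $t^{2}$ and $F$. Here $F\neq0$ is a homogeneous polynomial of some degree $k\geq3$. Up to a non-zero constant,
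\[
\lim_{\varepsilon\to0}\varepsilon^{-k-2}D(x,\varepsilon y,\varepsilon z)=(y\wedge z)\,\bigl(dF_{z}(y)-dF_{y}(z)\bigr).
\]
(This is immediate when $y,z$ are the coordinate vectors, and it follows in general by a linear change of variables.) Choose $y$ with $F(y)\neq0$. At $z=y/2$ the second factor equals $(2^{1-k}-2^{-1})kF(y)\neq0$, while the first factor changes sign nearby. This contradicts $D\geq0$.

Thus $m\leq2$ for every $N\geq3$. The map $v\mapsto\hat{v}$ is injective, since otherwise $E$ would be constant along curves and $D$ would vanish at distinct points. If $m=1$ and $U$ is spanned by $u$, then $da\equiv\alpha u$ and $db\equiv\beta u$ modulo $E$, with independent $1$-forms $\alpha,\beta$. Differentiation gives $\alpha\wedge du\equiv\beta\wedge du\equiv0$ modulo $E+\R u$. So this three-dimensional space is constant, which is impossible. Hence $m=2$. By Lemma \ref{lemma_kernel}, some $\hat{v}$ has rank two. We take this $v$ as the direction of $t$ and obtain (\ref{system}).

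By Lemma \ref{lemma_mairhuber}, applied repeatedly, $U$ is complementary to the sum of $N-2$ generic planes in $V/E_{x}$. For $v=\partial_{s}+\tau\partial_{t}$, the limit of $\varepsilon^{-2}D(x,x+\varepsilon v,x_{3},\ldots,x_{N})$ is thus a non-zero constant times $\det(\tau+B)$. So $\det(\tau+B)$ does not change sign, and $B$ does not have distinct real eigenvalues. It is not scalar, because $v\mapsto\hat{v}$ is injective. $\square$

\section{Examples: fields that are not Hermitian}\label{section_examples}

In this section we prove Theorem \ref{theorem_examples}. In each case $R_{2}(x,y)>0$ for $x\neq y$, which gives the stated value of $d$.

\subsection{Hyperbolic triangles}

The ensemble was constructed in Section \ref{section_large}. For a signed measure $\nu$ with a bounded, compactly supported density, let $Z(\nu)=\frac16\int D\,d\nu^{3}$.

Suppose that the ensemble is Hermitian, with a real quaternion column $w$. The quaternion Cauchy--Binet formula \cite[Theorem 2.1]{kargin} shows that $Z(\nu)$ is proportional to $\Det\int ww^{\ast}d\nu$. For a non-zero positive $\nu_{1}$, the zeros of $t\mapsto Z(t\nu_{1}+\nu_{2})$ are then eigenvalues of a self-dual real quaternion matrix. So they are real.

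On the other hand, write $p\in\hyp$ in orthonormal coordinates, and let $S=\int pp^{T}d\nu$. By the usual Cauchy--Binet formula, $Z(\nu)$ is the third elementary symmetric function of the eigenvalues of $\operatorname{diag}(1,-1,-1,-1)S$. A suitable rotation-invariant positive $\nu_{1}$ has $S=\operatorname{diag}(4,1,1,1)$. Every symmetric matrix comes from a signed measure, so we can take $\nu_{2}$ with $S=\operatorname{diag}(0,1,-1,s)$. Then
\[
Z(t\nu_{1}+\nu_{2})=4t(t^{2}-1)+(t+s)(7t^{2}+1).
\]
For large $s$ this polynomial has zeros near $\pm i/\sqrt{7}$. This proves (a). $\square$

\subsection{Pseudo-analytic ensembles}

We use two classical facts from the theory of Bers and Vekua \cite[Chapters I and III]{vekua}. First, for a bounded function $h$ supported in a fixed disc, the Cauchy transform $\mathcal{C}h$ is continuous, vanishes at infinity, and satisfies $\bar{\partial}\mathcal{C}h=h$. The operator $\mathcal{C}$ is compact in the supremum norm. Second, by the similarity principle, every non-zero continuous solution of $\bar{\partial}u=q\bar{u}$ on $\C$ has the form $e^{\mathcal{C}h}F$, where $F$ is entire and $|h|\leq|q|$.

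Let $\mathcal{P}$ be the solution space in (b). For a non-zero $u\in\mathcal{P}$, the function $F$ is a non-zero polynomial of degree less than $N$. So $u$ has at most $N-1$ zeros, and it does not tend to zero at infinity. Hence the real-linear map $u\mapsto u-\mathcal{C}(q\bar{u})$, from $\mathcal{P}$ to the polynomials of degree less than $N$, is injective. By the Fredholm alternative it is onto, and $\dim\mathcal{P}=2N$. The solutions are real-analytic on $\Lambda$ by elliptic regularity.

If $D$ vanished at $N$ distinct points, some non-zero $u\in\mathcal{P}$ would vanish at all of them. So $D\neq0$ on the set of distinct $N$-tuples. This set is connected, and we orient the basis so that $D>0$ on it.

Suppose that $\rho\leq4$. The complexification of $\mathcal{P}$ consists of pairs $(u,\tilde{u})$ with $\bar{\partial}u=q\tilde{u}$ and $\partial\tilde{u}=\bar{q}u$. The annihilator of the plane in Lemma \ref{lemma_pair}(a) gives two independent pairs whose values are proportional at every point of $\Lambda$. On a small disc where $q\neq0$, we can write $(u_{2},\tilde{u}_{2})=\chi\,(u_{1},\tilde{u}_{1})$. The equations give
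\[
u_{1}\,\bar{\partial}\chi=0,\qquad\tilde{u}_{1}\,\partial\chi=0.
\]
If one of $u_{1},\tilde{u}_{1}$ vanished identically on the disc, so would the other. Hence $\chi$ is constant, and a non-zero element of $\mathcal{P}$ vanishes on a disc, which is impossible. Thus $\rho\geq5$. By Lemma \ref{lemma_pair}(c) we get $n_{+}\geq2$, and by Lemma \ref{lemma_hermitian} the field is not Hermitian. This proves (b). $\square$

\subsection{Caloric ensembles}

Here positivity comes from Sturm's principle that the heat equation can only destroy zeros (see \cite{angenent}). For polynomials the argument is short. Let $u\neq0$ be a real combination of $H_{0},\ldots,H_{2N-1}$. As a polynomial in $s$, it has degree at most $2N-1$ and a constant leading coefficient.

Suppose that $u(\cdot,t_{0})$ has a real zero $s_{0}$ of multiplicity $k$. Then $u=\sum_{j\geq k}c_{j}H_{j}(s-s_{0},t-t_{0})$ with $c_{k}\neq0$. For $t$ close to $t_{0}$, the nearby zeros are $s_{0}+|t-t_{0}|^{1/2}(\zeta+o(1))$, where $\zeta$ runs over the zeros of $H_{k}(\cdot,\pm1)$. These are rescaled Hermite polynomials. For $t<t_{0}$ the numbers $\zeta$ are real and distinct, and for $t>t_{0}$ they are purely imaginary and distinct.

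So the number of real zeros, counted with multiplicity, never increases, and it drops by at least two at each multiple real zero. Hence there are at most $N-1$ points of $\R^{2}$ at which $u=\partial_{s}u=0$. It follows that $D\neq0$ on the connected set of distinct $N$-tuples. When all the $t_{i}$ are equal, $D=\prod_{i<l}(s_{i}-s_{l})^{4}$, so $D>0$ on this set. Finally, the kernel $(s-s')^{4}$ has signature $(3,2)$, and Lemma \ref{lemma_hermitian} shows that the field is not Hermitian. This proves (c). $\square$

\appendix

\section{Kernels and densities}

We collect the standard facts that connect a projection kernel with its density. Proofs of the two determinant identities can be found in \cite{dyson} and in the references given in \cite{kargin}.

For a square quaternion matrix $X$, the number $\Det(X^{\ast}X)$ is the determinant of $X$ viewed as a complex matrix. Since $K(x,y)=A(x)^{\ast}A(y)$, this gives $R_{N}=D$. Dyson's integration formula for projection kernels states that $\int R_{m}\,d\mu(x_{m})=(N-m+1)R_{m-1}$. So $\int D\,d\mu^{N}=N!$, and each $R_{m}$ with $m\leq N$ is a constant multiple of a marginal of $D$. For $m>N$ we have $R_{m}=0$. Therefore $K$ defines a point field exactly when $D\geq0$.

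Conversely, let $A$ be a square-integrable ensemble. The bivector $\int\omega_{x}\,d\mu$ is non-degenerate, because its $N$-th exterior power is $\int D\,d\mu^{N}>0$ times the volume element. Choose a basis of $V$ in which it equals $\sum_{k}e_{2k-1}\wedge e_{2k}$. The basis can be taken real if $A$ is split. In this basis $\int AA^{\ast}d\mu=1$, so the blocks of $A$ define a projection kernel whose density is proportional to $D$.

Finally, suppose that $D$ is proportional to $\det[w(x_{1}),\ldots,w(x_{N})]$ almost everywhere, with measurable $w:\Lambda\to\HH^{N}$. Fix a typical tuple $x_{1},\ldots,x_{N}$, and take the vectors $w(x_{k})$ as a basis of $\HH^{N}$. Then $|w_{k}(y)|^{2}$ is proportional to the value of $D$ at this tuple with $x_{k}$ replaced by $y$. Hence $w$ is square-integrable. The matrix $\Gamma=\int ww^{\ast}d\mu$ is positive definite, and $\Gamma^{-1/2}w$ defines a projection kernel with real quaternion eigenfunctions and the same normalized density. If $w$ is complex-valued, it is a Hermitian determinantal kernel.

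\begin{thebibliography}{99}

\bibitem{av} A. Al Ahmadieh and C. Vinzant, Determinantal representations and the image of the principal minor map, arXiv:2205.05267.

\bibitem{angenent} S. Angenent, The zero set of a solution of a parabolic equation, \emph{J. Reine Angew. Math.} 390 (1988), 79--96.

\bibitem{br} A. Borodin and E. M. Rains, Eynard--Mehta theorem, Schur process, and their Pfaffian analogs, \emph{J. Stat. Phys.} 121 (2005), 291--317.

\bibitem{coxson} G. E. Coxson, The P-matrix problem is co-NP-complete, \emph{Math. Programming} 64 (1994), 173--178.

\bibitem{dyson} F. J. Dyson, Correlations between eigenvalues of a random matrix, \emph{Comm. Math. Phys.} 19 (1970), 235--250.

\bibitem{ginibre} J. Ginibre, Statistical ensembles of complex, quaternion, and real matrices, \emph{J. Math. Phys.} 6 (1965), 440--449.

\bibitem{kargin} V. Kargin, On Pfaffian random point fields, \emph{J. Stat. Phys.} 154 (2014), 681--704. Theorem numbers refer to arXiv:1210.6603.

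\bibitem{kl} A. Kassel and T. L\'evy, Determinantal probability measures on Grassmannians, arXiv:1910.06312.

\bibitem{koshida} S. Koshida, Pfaffian point processes from free fermion algebras: perfectness and conditional measures, arXiv:2005.02837.

\bibitem{lytvynov} E. Lytvynov, Determinantal point processes with $J$-Hermitian correlation kernels, arXiv:1104.4917.

\bibitem{macchi} O. Macchi, The coincidence approach to stochastic point processes, \emph{Adv. Appl. Probab.} 7 (1975), 83--122.

\bibitem{mairhuber} J. C. Mairhuber, On Haar's theorem concerning Chebychev approximation problems having unique solutions, \emph{Proc. Amer. Math. Soc.} 7 (1956), 609--615.

\bibitem{matsumoto} S. Matsumoto, Alpha-Pfaffian, Pfaffian point process and shifted Schur measure, arXiv:math/0411277.

\bibitem{mess} G. Mess, Lorentz spacetimes of constant curvature, \emph{Geom. Dedicata} 126 (2007), 3--45.

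\bibitem{poinas} A. Poinas, On determinantal point processes with nonsymmetric kernels, arXiv:2406.03360.

\bibitem{soshnikov} A. Soshnikov, Determinantal random point fields, \emph{Russian Math. Surveys} 55 (2000), 923--975.

\bibitem{tw} C. A. Tracy and H. Widom, Correlation functions, cluster functions, and spacing distributions for random matrices, \emph{J. Stat. Phys.} 92 (1998), 809--835.

\bibitem{vekua} I. N. Vekua, \emph{Generalized Analytic Functions}, Pergamon Press, 1962.

\bibitem{zak} F. L. Zak, \emph{Tangents and Secants of Algebraic Varieties}, American Mathematical Society, 1993.

\end{thebibliography}

\end{document}
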